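\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\sF}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{\Large A Short Proof That the Limit of Cumulative Logit\\ in a Strictly Monotone Routing Game Is a KL Projection}}
\author{Claude}
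\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A traffic network usually has many user equilibrium (UE) route flows. Li, Wang, Feng, Xie and Nie showed that the cumulative logit (CULO) day-to-day model selects among them by Kullback--Leibler (KL) projection: its limiting point is the UE strategy closest to the initial strategy. We derive this theorem in a few lines from one elementary identity. The identity shows that the limit is a UE, that every other UE has the same link flow, and that every other UE is farther from the initial strategy. We use no optimality conditions and no earlier result on the model or on the UE set, and unused routes need no separate treatment. The proof applies to every convergent trajectory, provided that the link costs are continuous and strictly monotone, the initial valuations are finite, and the daily weights are nonnegative with infinite sum. Under these assumptions we also prove that the limit exists if the weights tend to zero, or if they are small and the cost Jacobian is symmetric and positive semidefinite. An example shows that the constant-weight condition of Li et al.\ does not by itself guarantee a limit.
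\end{abstract}

{\it Keywords:} traffic assignment; cumulative logit; KL projection; maximum entropy; day-to-day dynamical model

\section{Introduction}

At a user equilibrium (UE) of a congested network, travelers use only the cheapest routes \citep{wardrop}. With strictly monotone link costs, this requirement fixes the flow on each link but generally not the flow on each route \citep{dafermos}. An analyst who needs route flows must therefore choose, and the customary choice is the maximum-entropy UE (MEUE) \citep{rossi,bargera}. Whether travelers would arrive at that flow by themselves is a question about dynamics.

\citet{source} answered it for the cumulative logit (CULO) model of \citet{cumlog}, in which travelers add up the costs of past days and apply the logit rule to the totals. Their main result, Theorem 3.4, identifies the limiting point of CULO as the Kullback--Leibler (KL) projection of the initial strategy onto the UE set.\footnote{Statement numbers and comments refer to the arXiv version of that paper.} A uniform initial strategy thus leads to the MEUE. Their proof has four ingredients: a convergence theorem, which places the limit in the UE set; a polyhedral description of that set; a family of invariants $\ip{e}{\log p^t}$ of the strategies $p^t$, indexed by the vectors $e$ in the common kernel of two incidence matrices; and the Karush--Kuhn--Tucker (KKT) conditions of the projection problem. The invariants are carried to the limit by continuity. This step needs a further argument when some routes are unused at equilibrium, since the limiting expression can then take the form $\infty-\infty$.

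CULO is an instance of entropic mirror descent, for which results of this kind have a long history. The underlying geometry is due to \citet{csiszar}. \citet{alvarez} characterized limits of the continuous-time flow variationally, and \citet{gunasekar} treated linear models through the KKT conditions; see \citet{malitsky} for a recent account. The simplest argument we know is that of \citet{wu}, an earlier form of which appears in the analysis of multiplicative algorithms by \citet{byrne}. It observes that each iteration reduces the divergence from every solution by the same amount, so the limit must be the solution that was closest at the start. This avoids the KKT conditions, but it has two inputs: the limit must be known to be a solution, and the reductions must be known to be equal. In a routing game, each input takes a proof of its own. The first follows from \citet{cumlog} or from Section 4.1 of \citet{mz}, and the second from the uniqueness theorem of \citet{dafermos}. Can the theorem be proved without either?

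\subsection{Our contributions}

Our main result is a proof that needs neither input. We compare the limit with an \emph{arbitrary} strategy, not only with an equilibrium. The resulting identity has a left side that does not depend on the day, while its right side contains the accumulated cost difference between the two strategies. That difference is therefore bounded above, which already says that the limit is a UE. When the other strategy is also a UE, strict monotonicity makes the difference vanish, and what remains of the identity is the theorem. The proof covers every convergent trajectory with finite initial valuations, continuous and strictly monotone link costs, and nonnegative weights of infinite sum. These hypotheses are weaker than those of \citet{source}.

The identity itself is a form of the three-point identity of \citet{chen}, and our last step is the equal-reduction argument described above. The idea that an accumulating cost difference rules out non-equilibrium limits is also known \citep{mz}. The simplification is that one formula now does all of this work, with no outside fact beyond the elementary inequality $\log y\ge 1-1/y$.

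Our second result concerns the existence of the limit, which the theorem presupposes. With the help of the same identity, we prove convergence when the weights also tend to zero, and when they are small and the cost Jacobian is symmetric and positive semidefinite. We then give a strictly monotone game in which the constant-weight condition of \citet{source} holds but CULO does not converge. Under that condition, therefore, the theorem can only be a statement about the trajectories that converge.

\subsection{Organization}

Section \ref{sec:setting} defines the routing game and the model. Section \ref{sec:main} contains the theorem, its complete proof, and two consequences. Section \ref{sec:exist}, on which that proof does not depend, studies the existence of the limit. Section \ref{sec:conclusion} concludes, and the appendices prove the supplementary results.

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The support $\supp(p)$ of a nonnegative vector is the set of indices of its positive entries, and $\mathbf 1$ is the all-ones vector. Logarithms of vectors are taken entrywise, with $0\log 0=0$.

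\section{Problem setting and preliminaries}\label{sec:setting}

Consider a network with a finite set $\sW$ of origin-destination (OD) pairs. Pair $w$ has demand $d_w>0$ and a finite nonempty set $\sK_w$ of routes, and $\sK$ is the disjoint union of these sets. Let $\Lambda$ be the link-route incidence matrix, put $q_k=d_w$ for $k\in\sK_w$, and let $Q=\diag(q)$. The set of route choice strategies is
\[
\sP=\Big\{p\in\R^{\sK}:\ p\ge0,\ \sum_{k\in\sK_w}p_k=1\ \text{ for all } w\in\sW\Big\}.
\]
A strategy $p$ has link flow $x=\Lambda Qp$, and $\sX$ denotes the set of all such flows. We decorate the two letters alike, so that $x'$, $\bar x$ and $x^t$ are the link flows of $p'$, $\bar p$ and $p^t$. The link costs are $u(x)$, and the route costs are $c(p)=\Lambda^{\T}u(x)$.

\begin{assumption}\label{ass:cost}
The function $u$ is continuous on $\sX$, and $\ip{u(x)-u(x')}{x-x'}>0$ for all distinct $x,x'\in\sX$.
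\end{assumption}

\begin{definition}[UE strategy]
A strategy $p$ is a UE if every route in $\supp(p)$ is a cheapest route of its OD pair under $c(p)$. The set of UE strategies is denoted by $\sP^*$.
\end{definition}

In other words, $p$ minimizes the linear function $p'\mapsto\ip{c(p)}{Qp'}=\ip{u(x)}{x'}$ over $\sP$. This gives the familiar restatement
\begin{equation}\label{eq:vi}
p\in\sP^*\quad\Longleftrightarrow\quad \ip{u(x)}{x-x'}\le0\ \text{ for all } x'\in\sX.
\end{equation}

\subsection{The KL projection problem}

The KL divergence between two strategies is
\[
D(p,p')=\sum_{k\in\supp(p)}q_kp_k\log\frac{p_k}{p'_k},
\]
which is $+\infty$ exactly when $p$ uses a route that $p'$ does not. We need two of its properties.
\begin{itemize}
\item[(D1)] $D(p,p')\ge0$, with equality if and only if $p=p'$.
\item[(D2)] For fixed $p$, the map $D(p,\cdot):\sP\to[0,\infty]$ is continuous.
\end{itemize}
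Property (D1) follows by applying $\log y\ge1-1/y$, which is strict unless $y=1$, to each term. Property (D2) holds because each term is a continuous function of $p'_k\in[0,1]$ with values in $(-\infty,\infty]$.

\begin{definition}[KL projection and MEUE]
The KL projection of $p^0$ onto $\sP^*$ is the minimizer of $D(\cdot,p^0)$ over $\sP^*$. The MEUE strategy is the minimizer of $\phi(p)=\ip{Qp}{\log p}$ over $\sP^*$.
\end{definition}

\subsection{The CULO model}

On day $t$, travelers hold route valuations $s^t$ and play the strategy $p^t$, where
\begin{equation}\label{eq:culo}
p^t_k=\frac{\exp(-rs^t_k)}{\sum_{l\in\sK_w}\exp(-rs^t_l)}\quad(k\in\sK_w),
\qquad s^{t+1}=s^t+\eta^{t+1}c(p^t).
\end{equation}

\begin{assumption}\label{ass:weights}
The initial valuation $s^0$ is finite, $r>0$, and the weights satisfy $\eta^t\ge0$ and $\sum_t\eta^t=\infty$.
\end{assumption}

Every $p^t$ is then strictly positive, so $D(\cdot,p^t)$ is finite. \citet{source} assume in addition that $u$ is nonnegative and continuously differentiable, and that one of the following holds:
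\begin{itemize}
\item[(i)] $\eta^t\to0$ and $\sum_t\eta^t=\infty$;
\item[(ii)] $\eta^t$ is a positive constant $\eta<1/(2rL)$, where $L\ge\max_{p\in\sP}\|\nabla c(p)\|$.
\end{itemize}
Both cases fall under Assumption \ref{ass:weights}.

\section{The limiting point of CULO}\label{sec:main}

\subsection{CULO and KL projection}

We first record how the divergences from two fixed strategies evolve relative to each other.

\begin{lemma}\label{lm:id}
Under Assumption \ref{ass:weights}, for all $p,p'\in\sP$ and all $t\ge0$,
\begin{equation}\label{eq:id}
D(p,p^0)-D(p',p^0)=D(p,p^t)-D(p',p^t)+r\sum_{i=1}^t\eta^i\ip{u(x^{i-1})}{x'-x}.
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\sum_{i=1}^t\eta^iu(x^{i-1})$, so that $s^t=s^0+\Lambda^{\T}v$. By \eqref{eq:culo}, $\log p^0_k-\log p^t_k=r(\Lambda^{\T}v)_k+z_w$ for $k\in\sK_w$, where $z_w$ comes from the denominators and does not depend on $k$. Multiplying by $q_kp_k$ and summing gives $D(p,p^t)-D(p,p^0)=r\ip{v}{x}+\sum_wd_wz_w$. Subtract the same equation for $p'$.
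\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:cost} and \ref{ass:weights}, suppose that $p^t\to\bar p$. Then $\bar p\in\sP^*$ and
\begin{equation}\label{eq:pyth}
D(p,p^0)=D(\bar p,p^0)+D(p,\bar p)\qquad\text{for all }p\in\sP^*.
\end{equation}
In particular, $\bar p$ is the unique KL projection of $p^0$ onto $\sP^*$.
\end{theorem}

\begin{proof}
Take any $p\in\sP$ and apply \eqref{eq:id} with $p'=\bar p$. The left side is constant, $D(p,p^t)\ge0$, and $D(\bar p,p^t)\to0$ by (D2). Hence the sum in \eqref{eq:id} stays bounded above as $t\to\infty$. Since $u(x^i)\to u(\bar x)$ and $\sum_i\eta^i=\infty$, this forces
\begin{equation}\label{eq:ue}
\ip{u(\bar x)}{\bar x-x}\le0.
\end{equation}
As $p$ was arbitrary, $\bar p\in\sP^*$ by \eqref{eq:vi}.

Now let $p\in\sP^*$. Adding $\ip{u(x)}{x-\bar x}\le0$ to \eqref{eq:ue} gives $\ip{u(\bar x)-u(x)}{\bar x-x}\le0$, so $x=\bar x$ by strict monotonicity. The sum in \eqref{eq:id} is therefore zero, and letting $t\to\infty$ gives \eqref{eq:pyth} by (D2). By (D1), $D(p,p^0)>D(\bar p,p^0)$ unless $p=\bar p$.
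\end{proof}

Theorem \ref{thm:main} contains Theorem 3.4 of \citet{source} under either of their conditions (i) and (ii). Unused routes cause no difficulty, because the limit is taken only in the second argument of $D$, where (D2) applies on all of $\sP$.

\begin{remark}[Links with constant cost]
\citet{source} note that their theorem remains valid in an example with constant link costs, where strict monotonicity fails. The proof above covers this case too. In place of Assumption \ref{ass:cost}, let each $u_a$ be a continuous function of $x_a$ alone that is either constant or strictly increasing. For $p\in\sP^*$, the inequality $\ip{u(\bar x)-u(x)}{\bar x-x}\le0$ then gives $x_a=\bar x_a$ on every link of the second kind. Thus $\ip{u(y)}{\bar x-x}$ does not depend on $y\in\sX$. It is nonpositive at $y=\bar x$ and nonnegative at $y=x$, so it is zero. The sum in \eqref{eq:id} again vanishes, and Theorem \ref{thm:main} holds as stated.
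\end{remark}

\subsection{Two consequences}

Equation \eqref{eq:pyth} is the Pythagorean identity of \citet{csiszar}, obtained here without first constructing the projection. It quickly recovers Corollary 3.7 and Propositions 3.8 and 3.9 of \citet{source}.

\begin{corollary}\label{cor:support}
Under the hypotheses of Theorem \ref{thm:main}, $\bar p$ uses every route that is used by some UE strategy.
\end{corollary}

\begin{corollary}\label{cor:meue}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $s^0=\Lambda^{\T}v^0$ for some vector $v^0$ of link valuations, for instance $s^0=0$. Then $\bar p$ is the MEUE strategy.
\end{corollary}

Both are proved in Appendix \ref{app:cor}. The second needs no characterization of the MEUE by proportionality conditions.

\section{Existence of the limiting point}\label{sec:exist}

For the existence of the limit, \citet{source} quote a theorem of \citet{cumlog}. We give a direct proof, which combines a standard Lyapunov estimate for mirror descent \citep[cf.][]{mz,wu} with Lemma \ref{lm:id}. The lemma supplies a single UE that is the nearest one on every day, so approaching the UE set means approaching that point.

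\begin{proposition}\label{prop:conv}
Under Assumptions \ref{ass:cost} and \ref{ass:weights}, $p^t$ converges in each of the following cases:
\begin{itemize}
\item[(a)] $\eta^t\to0$;
\item[(b)] $u$ is continuously differentiable, $\nabla u(x)$ is symmetric and positive semidefinite for all $x\in\sX$, and $r\eta^tL\le2$ for all $t$, where $L\ge\max_{p\in\sP}\|\nabla c(p)\|$.
\end{itemize}
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{app:conv}.
\end{proof}

Case (a) is condition (i). Case (b) covers condition (ii) for symmetric positive semidefinite Jacobians, and in particular for smooth separable increasing costs. Without some such restriction, condition (ii) is not enough.

\medskip
\noindent\textbf{Counterexample.} Send one unit of demand over three parallel links, and let
\[
u(x)=\mathbf 1+\frac{x}{10}+Ax,\qquad
A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad r=1,\qquad\eta^t=\frac14.
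\]
The costs are smooth and nonnegative on $\sX$, and they are strictly monotone because $A$ is skew-symmetric. Since $A^{\T}A=3I-\mathbf 1\mathbf 1^{\T}$, we may take $L=\sqrt{3.01}<2$, so condition (ii) holds. Yet $p^t$ has no limit unless $p^0=\mathbf 1/3$, as Appendix \ref{app:example} shows. The mechanism is the repulsion from equilibrium known for multiplicative weights in zero-sum games \citep{bailey}.

\medskip
Thus part (ii) of Proposition 2.10 in \citet{source}, as worded there, needs an additional hypothesis. Their identification of the limit is unaffected, since Theorem \ref{thm:main} applies whenever a limit exists.

\section{Conclusions}\label{sec:conclusion}

For continuous and strictly monotone link costs, finite initial valuations, and nonnegative weights of infinite sum, any limit of CULO is the KL projection of the initial strategy onto the UE set. One identity proves both that the limit is an equilibrium and that it is the nearest one. Together with Proposition \ref{prop:conv}, this gives convergence to the projection for vanishing weights, and for small weights when the cost Jacobian is symmetric and positive semidefinite.

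One direction for further work is suggested by \eqref{eq:id}. If the costs are only monotone, two equilibria may accumulate different costs along the trajectory, and the sum in \eqref{eq:id} need not vanish. It would be useful to know how large this term can be, since it measures the departure from \eqref{eq:pyth}.

\appendix

\section{Proofs in Section \ref{sec:main}}\label{app:cor}

\subsection{Proof of Corollary \ref{cor:support}}

\begin{proof}
For $p\in\sP^*$, equation \eqref{eq:pyth} shows that $D(p,\bar p)$ is finite. Hence $\supp(p)\subseteq\supp(\bar p)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:meue}}

\begin{proof}
By \eqref{eq:culo}, $D(p,p^0)=\phi(p)+r\ip{v^0}{x}+C$, with $C$ independent of $p\in\sP$. The proof of Theorem \ref{thm:main} shows that $x=\bar x$ for all $p\in\sP^*$. So $D(\cdot,p^0)$ and $\phi$ differ by a constant on $\sP^*$ and have the same minimizer there.
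\end{proof}

\section{Proofs in Section \ref{sec:exist}}

\subsection{Proof of Proposition \ref{prop:conv}}\label{app:conv}

We use two classical facts. First, if $u$ is continuous on a nonempty compact convex set $\sX\subset\R^n$, then some $x^*\in\sX$ satisfies $\ip{u(x^*)}{x^*-x}\le0$ for all $x\in\sX$ \citep{hs}. Second, a random variable $Y$ with values in an interval of length $\ell$ satisfies $\log\mathbb Ee^Y\le\mathbb EY+\ell^2/8$ \citep{hoeffding}.

\begin{proof}
Take $x^*$ as above and let $\sF=\{p\in\sP:\Lambda Qp=x^*\}$. This set is nonempty and compact, and it lies in $\sP^*$ by \eqref{eq:vi}. Let $\pi$ minimize the continuous function $D(\cdot,p^0)$ over $\sF$, and put $V_t=D(\pi,p^t)$. The sum in \eqref{eq:id} vanishes for two members of $\sF$, so
\begin{equation}\label{eq:nearest}
V_t\le D(p,p^t)\qquad\text{for all }p\in\sF\text{ and }t\ge0.
\end{equation}
Define $G(p)=\ip{u(x)-u(x^*)}{x-x^*}$. By Assumption \ref{ass:cost}, $G$ is continuous and nonnegative, and it vanishes only on $\sF$.

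\emph{Step 1: the change over one day.} Put $a_t=r\eta^{t+1}$ and $g=c(p^t)-c(\pi)$. By \eqref{eq:culo},
\[
V_{t+1}-V_t=\sum_{w}d_w\Big[a_t\sum_{k\in\sK_w}\pi_kc_k(p^t)+\log\sum_{k\in\sK_w}p^t_ke^{-a_tc_k(p^t)}\Big].
\]
Let $m_w=\min_{k\in\sK_w}c_k(\pi)$. Then $c_k(p^t)\ge m_w+g_k$, with equality when $\pi_k>0$, because $\pi$ is a UE. Hence replacing $c_k(p^t)$ by $g_k$ in both places cannot decrease the bracket. Now apply Hoeffding's bound to the variable that equals $-a_tg_k$ with probability $p^t_k$, for which $\ell^2\le2a_t^2\sum_{k\in\sK_w}g_k^2$. Since $\ip{Qg}{p^t-\pi}=G(p^t)$, we obtain
\begin{equation}\label{eq:step}
V_{t+1}-V_t\le-a_tG(p^t)+\tfrac14a_t^2\ip{Qg}{g}.
\end{equation}

\emph{Step 2: the quadratic term.} We claim that
\begin{equation}\label{eq:drift}
V_{t+1}\le V_t-\tfrac12a_tG(p^t)+a_t\varepsilon_t,\qquad\text{where }\varepsilon_t\to0\text{ and }a_t\varepsilon_t\to0.
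\end{equation}
In case (a), $g$ is bounded, so $\varepsilon_t=\frac14a_t\ip{Qg}{g}$ will do. In case (b), write $g=MQ(p^t-\pi)$ with
\[
M=\int_0^1\Lambda^{\T}\nabla u\big(x^*+\theta(x^t-x^*)\big)\Lambda\,d\theta.
\]
The matrix $S=Q^{1/2}MQ^{1/2}$ is symmetric and positive semidefinite. It is similar to $MQ$, which is an average of Jacobians of $c$, so its eigenvalues are at most $L$. With $h=Q^{1/2}(p^t-\pi)$, it follows that
\[
\ip{Qg}{g}=\|Sh\|^2\le L\ip{Sh}{h}=LG(p^t).
\]
As $a_tL\le2$, inequality \eqref{eq:step} gives \eqref{eq:drift} with $\varepsilon_t=0$.

\emph{Step 3: convergence.} Fix $\varepsilon>0$. There is $\delta>0$ such that $V_t\ge\varepsilon$ implies $G(p^t)\ge\delta$. Otherwise, by compactness, some sequence $p^{t_j}$ with $V_{t_j}\ge\varepsilon$ would converge to a point $p$ with $G(p)=0$, that is, $p\in\sF$. Then \eqref{eq:nearest} and (D2) would give $V_{t_j}\le D(p,p^{t_j})\to0$, a contradiction.

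For all large $t$, we have $\varepsilon_t\le\delta/4$ and $a_t\varepsilon_t\le\varepsilon$. On such days, \eqref{eq:drift} shows that $V_t$ falls by at least $a_t\delta/4$ if $V_t\ge\varepsilon$, and that it never rises by more than $\varepsilon$. Since $\sum_ta_t=\infty$ and $V_t\ge0$, on one of these days $V_t<\varepsilon$, and from then on $V_t<2\varepsilon$. Thus $V_t\to0$. By (D1) and (D2), every cluster point of $p^t$ equals $\pi$, so $p^t\to\pi$.
\end{proof}

\subsection{Verification of the counterexample}\label{app:example}

\begin{proof}
Here $x=p$. All three links cost the same at $b=\mathbf 1/3$, so $b$ is a UE, and by strict monotonicity it is the only one. By Theorem \ref{thm:main}, it is the only possible limit. The dynamics is $p^{t+1}=T(p^t)$, where $T(p)_k$ is proportional to $p_k\exp(-u_k(p)/4)$, and $T(b)=b$. For $h$ with $\ip{\mathbf 1}{h}=0$,
\[
\nabla T(b)h=\frac{119}{120}h-\frac1{12}Ah,\qquad
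\|\nabla T(b)h\|^2=\Big[\Big(\frac{119}{120}\Big)^2+\frac3{144}\Big]\|h\|^2=\frac{14461}{14400}\|h\|^2.
\]
The factor exceeds one, so $\|T(p)-b\|\ge\|p-b\|$ for all $p\in\sP$ near $b$. A trajectory can therefore converge to $b$ only by reaching it on some day.

Suppose that $p>0$ and $T(p)=b$. Then $\log p-\log b-\frac14(u(p)-u(b))$ is a multiple of $\mathbf 1$. Taking the inner product with $p-b$ gives
\[
\ip{\log p-\log b}{p-b}=\tfrac1{40}\|p-b\|^2.
\]
The left side is at least $\|p-b\|^2$, because the logarithm has slope at least one on $(0,1]$. Hence $p=b$, and a trajectory reaches $b$ only if it starts there.
\end{proof}

\end{document}
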